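# Exact Values of Concurrent Stochastic Games as Fixed Points: Uniqueness for Reachability, and FIXP for Mean Payoff and Parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bellman equation of an undiscounted stochastic game can have many solutions, only one of which is the value. For turn-based reachability games, Phalakarn, Tsai and Hasuo removed the other solutions with a widest path operator. We show that they can also be removed in finite *concurrent* games, exactly and at polynomial cost. (i) For reachability, we give a concurrent widest path operator and compile it into a polynomially larger game. The ordinary Bellman operator of this game has a unique fixed point, which agrees with the original value on the original states. (ii) For mean-payoff and parity objectives with rational data, we construct in polynomial time an algebraic circuit, every fixed point of which contains the exact value vector. Hence computing the exact value of a concurrent reachability, mean-payoff or parity game is in FIXP. To our knowledge, this was previously known only under discounting.

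## 1 Introduction

**Concurrent Stochastic Games.** In a concurrent stochastic game (CSG), Maximizer and Minimizer choose actions simultaneously, and the pair of actions determines the distribution of the next state. CSGs model synchronous components in verification and are the basic dynamic model of zero-sum game theory. They are harder to analyze than turn-based games: values can be irrational, and optimal strategies need not exist even for reachability [12].

**Fixed-Point Uniqueness.** The value of a *discounted* CSG is the unique fixed point of its Bellman operator [24]. This has two consequences. First, iterating from below and from above gives bounds that meet, which is the method of *bounded value iteration (BVI)*. Second, computing the exact value is in FIXP, the class of problems that reduce to finding a Brouwer fixed point of an algebraic circuit [11].

Both arguments fail without discounting, because the Bellman operator acquires fixed points other than the value. For turn-based reachability games, Phalakarn, Tsai and Hasuo [23], refining [22], restore uniqueness by means of *widest path games*. Their proof follows the states at which two fixed points differ most, an argument that they call *maximality inheritance*. We ask whether the exact value of an undiscounted concurrent game also has a polynomial-size fixed-point description with no incorrect solutions.

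**The Previous Approaches: Deflating and Discounting.** For concurrent reachability, Grobelna, Křetínský and Weininger [15] make the upper bounds converge by repeatedly finding and lowering certain end components. This gives a stopping criterion, but not a polynomial-size equation for the value.

For mean payoff and parity, a doubly exponentially small discount approximates the value [4, 21], and approximation is now possible in polynomial time [3]. A positive discount, however, changes the answer. In a turn-based game this error is removed by rounding to a nearby fraction. In a CSG the value is an algebraic number of possibly exponential degree [16], so such rounding is unavailable.

**Contributions.** All games are finite, two-player and zero-sum, with rational data written in binary.

1. For reachability, we define a monotone operator $\Omega$ whose unique fixed point is the value (Thm. 4.7). A Dijkstra-type algorithm evaluates it with polynomially many matrix games.
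2. We turn a reachability CSG into a polynomially larger CSG with terminal rewards $0,1,2$. Its Bellman operator has a unique fixed point, and the original values are preserved (Thm. 5.3). The construction inspects only the supports of the transitions.
3. We prove that **computing the exact value of a reachability, mean-payoff or parity CSG is in FIXP** (Thm. 6.1). Here every fixed point of the circuit contains the value, but its auxiliary coordinates need not be unique, and the circuit need not be monotone.

The first two results rest on one observation: Maximizer can justify a value in polynomially many steps, each relying on an action played with probability at least $1/m$, where $m$ is the number of actions. The third has two ingredients. A form of maximality inheritance that tolerates relative errors reduces the vanishing-discount limit to a system of quadratic inequalities. A rounding lemma then converts an approximate solution of this system into an exact one, even if the system is singular.

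**Organization.** §2 fixes notation and §3 develops maximality inheritance. The three results are proved in §4, §5 and §6. We discuss related work in §7 and conclude in §8.

## 2 Preliminaries

**Notation 2.1.** $\mathrm{Dist}(X)$ is the set of distributions on $X$, and $1_X$ is the indicator of $X$. We write $z_+=\max(z,0)$, and $\mathrm{clip}$ for coordinatewise truncation to $[0,1]$. The value of a matrix game whose row player maximizes is denoted by $\mathrm{val}$.

### 2.1 Concurrent Stochastic Games

**Definition 2.2 (CSG $\mathcal G$).** A CSG consists of a set $S$ of $n$ states, action sets $A$ and $B$, and a transition function $\delta:S\times A\times B\to\mathrm{Dist}(S)$. By duplicating actions we assume $|A|=|B|=m\ge2$.

Put $\phi_f(s,a,b)=\sum_{s'}\delta(s,a,b,s')f(s')$, and let $\mathrm{Post}(s,a,b)$ be the support of $\delta(s,a,b)$. Both notations extend to mixed actions.

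The *value* $V(s)$ is the supremum of the expected payoffs that Maximizer can guarantee from $s$ with randomized, history-dependent strategies. We consider three payoffs.

- *Reachability:* $1$ if a target set $T$ is visited, and $0$ otherwise.
- *Mean payoff:* the lower limit of the averages of rewards $R(s,a,b)\in[0,1]$.
- *Parity:* given $p:S\to\{0,\dots,d-1\}$ with $d\le n+1$, the payoff is $1$ if the least priority seen infinitely often is even, and $0$ otherwise.

**Definition 2.3 (Bellman operator $\Phi$).** For reachability, a *valuation* is a function $u\in[0,2]^S$ equal to $1$ on $T$. Set $(\Phi u)(s)=1$ on $T$ and $(\Phi u)(s)=\mathrm{val}\,\phi_u(s,\cdot,\cdot)$ elsewhere. Let $L$ be the lattice of valuations bounded by $1$, with least element $\bot$ and greatest element $\top$.

The reachability value is the least fixed point of $\Phi$ in $L$, and $\Phi^i\bot$ converges to it [10, 12]. By the Knaster–Tarski theorem, $V\le u$ whenever $u\in L$ and $\Phi u\le u$.

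### 2.2 Vanishing Discounts

**Definition 2.4 (drift $D_f$, discounted value $v_\kappa$).** Fix rewards $R$ and numbers $\kappa_s\in(0,1]$. Add two terminals $\mathbf 0,\mathbf 1$ to $S$. Give the transition from $(s,a,b)$ to $s'$ the weight $w(s,a,b,s')$, which equals $\delta(s,a,b,s')$ for $s'\in S$, equals $\kappa_sR(s,a,b)$ for $s'=\mathbf 1$, and equals $\kappa_s(1-R(s,a,b))$ for $s'=\mathbf 0$. For a function $f$ on $S\cup\{\mathbf 0,\mathbf 1\}$, put
$$D_f^\pm(s,a,b)=\sum_{s'}w(s,a,b,s')\bigl(\pm(f(s')-f(s))\bigr)_+,\qquad D_f=D_f^+-D_f^-.$$
These extend bilinearly to mixed actions. A function $f\in[0,1]^S$ is extended by $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$. The *discounted value* $v_\kappa$ is the unique such $f$ with $\mathrm{val}\,D_f(s,\cdot,\cdot)=0$ for all $s\in S$.

This is Shapley's value [24] for the stopping probabilities $\kappa_s/(1+\kappa_s)$. We use two known limit theorems.

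- The mean-payoff value is the limit of $v_\kappa$ when all $\kappa_s$ are equal and tend to $0$ [19].
- For parity, let $R$ be $1$ at even priorities and $0$ at odd ones, and let $\kappa_s=\lambda_{p(s)}$. Then $V=\lim_{\lambda_0\to0}\cdots\lim_{\lambda_{d-1}\to0}v_\kappa$ [8]; see also [4].

The appendix derives the following common form.

**Lemma 2.5.** *For each of the three objectives, one can compute in polynomial time a CSG on $S$, rewards $R$, and binary integers $k_s\ge1$ such that $V=\lim_{\lambda\to0}v_\kappa$ for $\kappa_s=\lambda^{k_s}$.*

### 2.3 Circuits and Semialgebraic Sets

A *circuit* has rational constants and gates $+,-,\times,\max$. It can therefore compute $\min$ and $\mathrm{clip}$. It can also produce
$$\theta_q:=2^{-2^q}$$
with $q$ squarings. For membership in FIXP, it suffices to construct in polynomial time a circuit mapping a unit cube to itself, such that designated coordinates of every fixed point give the answer [11].

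Call a set *short* if it is defined by a first-order formula over $(\mathbb R,+,\times,<)$ whose length is polynomial in the input size and whose number of quantifier alternations is bounded by an absolute constant. The graph of a polynomial-size circuit is short, using one variable per gate. We need the following form of quantifier elimination.

**Theorem 2.6 ([5, Thm. 14.16]).** *A short set has a quantifier-free description by integer polynomials whose degrees and coefficient bit lengths are below $2^q$. Here $q$ is a polynomial in the length of the formula, depending only on the alternation bound.*

By Cauchy's root bound, after enlarging $q$, every nonzero boundary point of a short subset of $\mathbb R$ exceeds $\theta_q$ in absolute value. In particular:

> (★) A short subset of $\mathbb R$ that contains all sufficiently small positive numbers contains $(0,\theta_q]$.

We also use semialgebraic choice and $C^1$ cell decomposition [26], and the following gradient inequality.

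**Theorem 2.7 (Łojasiewicz; see [18]).** *Let $H\ge0$ be a semialgebraic $C^1$ function with $H(c)=0$. There are $C>0$ and $\alpha\in[0,1)$ such that $\|\nabla H\|_1\ge CH^\alpha$ at all points near $c$ where $H>0$.*

## 3 Maximality Inheritance in Concurrent Games

The first two lemmas concern reachability. For $s\notin T$, fix an optimal mixed action $y_s^\star$ of Minimizer in the matrix $\phi_V(s,\cdot,\cdot)$.

**Lemma 3.1 (inheritance).** *Let $u$ be a valuation with $M=\max(u-V)>0$, and let $X$ be the set of gap maximizers, that is, the states where $u-V=M$. For $s\in X$ and $x\in\mathrm{Dist}(A)$, we have $\phi_u(s,x,y_s^\star)\le u(s)$. Equality implies $\mathrm{Post}(s,x,y_s^\star)\subseteq X$.*

*Proof.* The set $X$ avoids $T$. Write $\phi_u=\phi_V+\phi_{u-V}$. At $(s,x,y_s^\star)$ the first term is at most $V(s)$. The second is at most $M$, with equality only if every successor has gap $M$. ∎

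**Lemma 3.2 (no set can be lowered).** *Let $\emptyset\ne X\subseteq S\setminus T$ and $0<\varepsilon\le\min_XV$. Then $\Phi(V-\varepsilon1_X)(s)>V(s)-\varepsilon$ for some $s\in X$.*

*Proof.* Otherwise $u=V-\varepsilon1_X$ satisfies $\Phi u\le u$ on $X$. It does so outside $X$ by monotonicity. Thus $V\le u$, a contradiction. ∎

For §6 we need a version with relative errors, whose bound is independent of the discount. Stability of this kind goes back to Solan [25]. The convex change of scale in the proof follows [2, 3].

**Lemma 3.3 (relative errors).** *In the setting of Def. 2.4, let $f\in[0,1]^S$ and $\eta>0$. Suppose mixed actions $x_s,y_s$ satisfy, for all $s,a,b$,*
$$D_f^-(s,x_s,b)\le(1+\eta)D_f^+(s,x_s,b)+\eta\kappa_s,$$
$$D_f^+(s,a,y_s)\le(1+\eta)D_f^-(s,a,y_s)+\eta\kappa_s.$$
*Then $\|f-v_\kappa\|_\infty\le(n+1)\eta$.*

*Proof.* Let $0=t_0<\dots<t_k=1$ be the values of the extended $f$, so $k\le n+1$. Let $\psi$ be continuous, with $\psi(0)=0$ and slope $(1+\eta)^{j-k}$ on $[t_{j-1},t_j]$. All slopes lie in $[1-n\eta,1]$. Hence $h=\psi\circ f$ satisfies $f-n\eta\le h\le f$, including at the terminals.

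Suppose $f(s)=t_j$, and put $\sigma=(1+\eta)^{j-k}\le1$. The slopes to the left of $t_j$ are at most $\sigma$, and those to the right are at least $\sigma(1+\eta)$. Therefore, at $(s,x_s,b)$,
$$D_h\ge\sigma\bigl((1+\eta)D_f^+-D_f^-\bigr)\ge-\eta\kappa_s.$$

Let $s\in S$ maximize $h-v_\kappa$, with gap $M$. Let $y$ be optimal for Minimizer in $D_{v_\kappa}(s,\cdot,\cdot)$. The gap is at most $M$ on $S$, and at most $0$ at the terminals, whose total weight is $\kappa_s$. Thus
$$-\eta\kappa_s\le D_{h-v_\kappa}(s,x_s,y)\le-\kappa_sM.$$
So $M\le\eta$, and $f\le v_\kappa+(n+1)\eta$. For the other inequality, exchange the players and replace $f,R$ by $1-f,1-R$. ∎

## 4 Concurrent Widest Path Games

In §4 and §5 the objective is reachability.

### 4.1 The Widest Path Operator

In a turn-based game, a widest path justifies a state with a single action. In a CSG, Maximizer may need several actions whose probabilities have different orders of magnitude. We therefore deal with Minimizer's actions one at a time.

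**Definition 4.1 (cleared pairs, operator $\Omega$).** Let $u$ be a valuation and $t>0$. Given a set $C\subseteq(S\setminus T)\times B$ of *cleared* pairs, call $s$ *settled* if $s\in T$ or $\{s\}\times B\subseteq C$. Let $\Gamma_{u,t}(C)$ consist of the pairs $(s,b)$ with $s\notin T$ for which some $a\in A$ satisfies both of the following.

1. $\mathrm{Post}(s,a,b)$ contains a settled state.
2. Some $x\in\mathrm{Dist}(A)$ with $x(a)\ge1/m$ has $\phi_u(s,x,b')\ge t$ for all $b'$ with $(s,b')\notin C$.

The map $\Gamma_{u,t}$ is monotone, so the sequence $C_0=\emptyset$, $C_{k+1}=\Gamma_{u,t}(C_k)$ stabilizes by step $N=nm$. Let $Z_{u,t}$ be the set of states settled by $C_N$. Define $\Omega:L\to L$ by
$$(\Omega u)(s)=\sup\bigl(\{0\}\cup\{t\in(0,1]:s\in Z_{u,t}\}\bigr).$$

Condition 1 extends a path to the target, and condition 2 requires the extension to have width at least $t$. Condition 2 compares $t$ with one of finitely many numbers by a weak inequality, so the supremum is attained. Thus $Z_{u,t}=\{\Omega u\ge t\}$ for $u\in L$ and $t\in(0,1]$.

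**Lemma 4.2.** *$\Omega$ is monotone and nonexpansive in the maximum norm, and $\Omega u\le\Phi u$. Algorithm 1 computes $\Omega u$ using at most $nm^2$ matrix games of size at most $m\times m$.*

**Algorithm 1** (Dijkstra-type evaluation of $\Omega u$).

1. Set $C=\emptyset$, $t=1$ and $W=1_T$.
2. While there is a triple $(s,a,b)$ with $s\notin T$ and $(s,b)\notin C$ satisfying condition 1:
   - Choose one that maximizes $\omega=\max_{x:\,x(a)\ge1/m}\ \min_{b':\,(s,b')\notin C}\phi_u(s,x,b')$.
   - Set $t\gets\min(t,\omega)$ and add $(s,b)$ to $C$.
   - If $s$ is now settled, set $W(s)\gets t$.
3. Return $W$.

*Proof of Lem. 4.2.* If $u'\ge u-\varepsilon$ and $t>\varepsilon\ge0$, then $\Gamma_{u,t}(C)\subseteq\Gamma_{u',t-\varepsilon}(C)$. This gives monotonicity and nonexpansiveness. When the first pair at $s$ is cleared, condition 2 ranges over all of $B$, so $(\Phi u)(s)\ge t$. Hence $\Omega u\le\Phi u$.

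Fix $t'\in(0,1]$. Every insertion that leaves $t\ge t'$ is an application of $\Gamma_{u,t'}$. Just before $t$ drops below $t'$, or at termination if it never does, no further application is possible. So $W(s)\ge t'$ exactly when $s\in Z_{u,t'}$.

Finally, $\omega$ is the value of the matrix game with rows $\frac1ma+(1-\frac1m)a'$ for $a'\in A$, and with the uncleared actions as columns. Each pair $(s,a)$ meets at most $m$ different column sets. ∎

**Example 4.3.** The Hide-Run-or-Slip game of [15] has a target, a losing sink, and one further state. Give the sink the estimate $0$ and that state the estimate $z$. Its matrix, with rows *run, hide* and columns *throw, wait*, is
$$\begin{pmatrix}0&(z+1)/3\\1&z\end{pmatrix}.$$
The value is $1/2$, but every $z\in[1/2,1]$ is fixed by $\Phi$. For such $z$, the action *throw* is cleared at level $z$ using *hide*. Then *wait* is cleared at level $(4z+1)/6$ using *run* with probability $1/2$. So $\Omega$ produces the sequence $1,\frac56,\frac{13}{18},\dots$, which converges to $1/2$.

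### 4.2 Correctness and Convergence

**Lemma 4.4 (unsettled states).** *If $s\notin Z_{u,t}$, there is $y\in\mathrm{Dist}(B)$ such that every $a\in A$ satisfies $\phi_u(s,a,y)<t$ or $\mathrm{Post}(s,a,y)\cap Z_{u,t}=\emptyset$.*

*Proof.* Let $B'\ne\emptyset$ be the set of actions at $s$ not cleared by $C_N$. Let $A'$ consist of the actions $a$ for which $\mathrm{Post}(s,a,b)$ meets $Z_{u,t}$ for some $b\in B'$. If $A'$ is empty, any $y\in\mathrm{Dist}(B')$ works.

Otherwise, restrict $\phi_u(s,\cdot,\cdot)$ to $A'\times B'$. An optimal row strategy gives probability at least $1/m$ to some $a\in A'$. If the value were at least $t$, this $a$ would clear an action of $B'$. So the value is below $t$, and an optimal column strategy works. ∎

**Lemma 4.5 (the value is justified).** *For $t>0$, we have $\{V\ge t\}\subseteq Z_{V,t}$.*

*Proof.* Suppose not. Let $t^\star\ge t$ be the maximum of $V$ outside $Z_{V,t}$, and let $X$ be the set of states outside $Z_{V,t}$ that attain it. For small $\varepsilon>0$, the function $f=V-\varepsilon1_X$ is at most $t^\star-\varepsilon$ outside $Z_{V,t}$.

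For $s\in X$, take $y$ from Lem. 4.4. If $\varepsilon$ is small enough, both alternatives of that lemma give $\phi_f(s,a,y)\le t^\star-\varepsilon$. Hence $\Phi f\le V-\varepsilon$ on $X$, contradicting Lem. 3.2. ∎

**Lemma 4.6 (an overestimate is not justified).** *Let $u$ be a valuation with $\max(u-V)>0$. Among the gap maximizers, let $o$ have the largest $u$-value. Then $o\notin Z_{u,u(o)}$.*

*Proof.* Put $t=u(o)>0$, and let $X$ be the set of gap maximizers. We show by induction on $k$ that $(s,b)\notin C_k$ whenever $s\in X$ and $y_s^\star(b)>0$. This implies that $C_k$ settles no state of $X$.

The case $k=0$ is clear. Suppose such a pair belongs to $C_{k+1}$, with witnesses $a$ and $x$. By the induction hypothesis, condition 2 covers the support of $y_s^\star$. Therefore $\phi_u(s,x,y_s^\star)\ge t\ge u(s)$. By Lem. 3.1, $\mathrm{Post}(s,a,b)\subseteq X$. This set contains no settled state, contradicting condition 1. ∎

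**Theorem 4.7 (unique fixed point of $\Omega$).** *In a reachability CSG, $V$ is the unique fixed point of $\Omega$. Moreover, $\Omega^i\top$ decreases to $V$.*

*Proof.* Lemmas 4.5 and 4.2 give $V\le\Omega V\le\Phi V=V$.

Suppose $u=\Omega u$, so that $Z_{u,t}=\{u\ge t\}$ for $t\in(0,1]$. Lem. 4.6 gives $u\le V$. If $u(s)<t\le1$, both alternatives of Lem. 4.4 imply $\phi_u(s,a,y)<t$, and so $(\Phi u)(s)<t$. Thus $\Phi u\le u$, which gives $u\ge V$.

The sequence $\Omega^i\top$ decreases by monotonicity, and its limit is a fixed point by continuity. ∎

Hence BVI with the bounds $\Phi^i\bot$ and $\Omega^i\top$ terminates for every positive precision.

## 5 A Game with a Unique Fixed Point

We now build the clearing process into the game itself. A *terminal-reward CSG* has terminal states with fixed rewards. Its Bellman operator assigns each terminal its reward, and each other state the value of its one-step matrix game.

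The difficulty is that condition 2 refers to a *set* of cleared actions, which a polynomial-size game cannot store. Instead, Maximizer may bet on Minimizer's action. A correct bet earns a bonus. Every bet is also audited, and the audit costs nothing if the action is cleared. Minimizer may pass with high probability, which makes any nonzero audit cost outweigh the bonus.

**Definition 5.1 (the game $\mathcal G'$).** The states of $T$ become terminals with reward $1$, and we add terminals with rewards $0$ and $2$. For each *origin* $o\in S\setminus T$, add a separate copy of the following states, with levels $0\le k\le N$.

- $\mathsf{st}_k(s)$, for $s\in S$. If $s\in T$, move to $o$. Otherwise Minimizer chooses $b$ and moves to $\mathsf{cl}_k(s,b)$.
- $\mathsf{cl}_k(s,b)$, for $s\notin T$. If $k=0$, move to terminal $0$. Otherwise Maximizer chooses $a$ and $s'\in\mathrm{Post}(s,a,b)$. At an intermediate state, Minimizer then chooses between $\mathsf{st}_{k-1}(s')$ and $\mathsf{te}_{k-1}(s,a)$.
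- $\mathsf{te}_k(s,a)$, for $s\notin T$. Maximizer chooses $(a',c)\in A\times(B\cup\{*\})$, while Minimizer simultaneously chooses $b\in B\cup\{*\}$. With $\gamma=1/(m+2)$, one of three things happens.
  - *Play*, with probability $\gamma$. If $b=*$, move to $o$. Otherwise draw an original state from $\frac1m\delta(s,a,b)+(1-\frac1m)\delta(s,a',b)$.
  - *Bonus*, with probability $m\gamma$. Move to terminal $2$ if $c=b\ne*$, and to $o$ otherwise.
  - *Audit*, with probability $\gamma$. Move to $\mathsf{cl}_k(s,c)$ if $c\ne*$, and to $o$ otherwise.

At the original state $o$, the players choose actions as before. With probability $1/2$ the original transition is taken. With probability $1/2$ the game moves to $\mathsf{st}_N(o)$ in the copy for $o$.

There are $O(n^4m^2)$ states. The auxiliary states form an acyclic graph, so a valuation $u$ determines their values through their Bellman equations. We denote these values by the names of the states, and write $\chi_o(u)$ for $\mathsf{st}_N(o)$ in the copy for $o$. As a composition of Bellman updates, $\chi_o$ is monotone and nonexpansive. The fixed points of $\mathcal G'$ with entries in $[0,2]$ correspond to the valuations satisfying
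$$u(o)=\tfrac12(\Phi u)(o)+\tfrac12\chi_o(u)\qquad(o\notin T).\tag{1}$$

**Lemma 5.2 (simulation).** *Let $u$ be a valuation and $t=u(o)$. In the copy for $o$:*

*(i) all auxiliary values lie in $[0,t]$;*

*(ii) if $t>0$, then $\mathsf{cl}_k(s,b)=t$ implies $(s,b)\in C_k$;*

*(iii) if $0<t\le1$, then $(s,b)\in C_k$ implies $\mathsf{cl}_k(s,b)=t$.*

*Proof.* Write $x_{a'}=\frac1ma+(1-\frac1m)a'$. Subtracting $t$ from an entry of the matrix at $\mathsf{te}_k(s,a)$ and dividing by $\gamma$ gives
$$1_{b\ne*}\bigl(\phi_u(s,x_{a'},b)-t\bigr)+1_{c=b\ne*}\,m(2-t)+1_{c\ne*}\bigl(\mathsf{cl}_k(s,c)-t\bigr).\tag{2}$$
Item (i) follows by induction on $k$, because the column $b=*$ makes (2) nonpositive.

Items (ii) and (iii) hold for $k=0$. For the induction step, note that
$$\mathsf{cl}_{k+1}(s,b)=\max_{a,\ s'\in\mathrm{Post}(s,a,b)}\min\bigl(\mathsf{st}_k(s'),\mathsf{te}_k(s,a)\bigr).$$
By the induction hypothesis, $\mathsf{st}_k(s')=t$ implies that $C_k$ settles $s'$, and the converse holds if $t\le1$. It remains to relate $\mathsf{te}_k(s,a)$ to condition 2. Let $B'$ be the set of actions at $s$ not cleared by $C_k$.

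Suppose condition 2 fails. Then $B'\ne\emptyset$, and by the minimax theorem some $y\in\mathrm{Dist}(B')$ has $\phi_u(s,x_{a'},y)<t$ for all $a'$. Let Minimizer play $y$ with probability $\varepsilon>0$ and pass otherwise. The first term of (2) then has negative expectation. If $c\notin B'$, the second term vanishes and the third is nonpositive. If $c\in B'$, the second term is at most $2m\varepsilon$, and the third is a negative number independent of $\varepsilon$, by the induction hypothesis. Taking $\varepsilon$ small gives $\mathsf{te}_k(s,a)<t$. This proves (ii).

Suppose $t\le1$ and condition 2 holds with witness $x$. Maximizer mixes the rows $x_{a'}$ to obtain $x$. Independently, he chooses $c$ uniformly from $B\setminus B'$, or chooses $c=*$ if that set is empty. The third term of (2) vanishes by the induction hypothesis. Against $b\in B'\cup\{*\}$, the expectation is nonnegative. Against any other $b$, it is at least $-t+(2-t)\ge0$. So $\mathsf{te}_k(s,a)=t$, which proves (iii). ∎

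**Theorem 5.3 (uniqueness by a change of game).** *For every reachability CSG $\mathcal G$, the game $\mathcal G'$ is constructible in polynomial time. Its Bellman operator has exactly one fixed point with entries in $[0,2]$, and this fixed point equals $V$ on $S$.*

*Proof.* If $V(o)>0$, Lemmas 4.5 and 5.2(iii) give $\chi_o(V)=V(o)$. If $V(o)=0$, the same follows from Lem. 5.2(i). Hence $V$ solves (1). Let $u$ be any solution.

Suppose $\max(u-V)>0$, and choose $o$ as in Lem. 4.6. By Lem. 5.2(i) and (ii), $\chi_o(u)<u(o)$. By Lem. 3.1, $(\Phi u)(o)\le u(o)$. This contradicts (1).

Suppose $M=\max(V-u)>0$, and let $X$ be the set where this maximum is attained. For $o\in X$, we have $\chi_o(u)\ge\chi_o(V)-M=u(o)$. So (1) gives $(\Phi u)(o)\le u(o)$. For small $\varepsilon>0$, we have $V-\varepsilon1_X\le u+M-\varepsilon$ on all of $S$. Consequently,
$$\Phi(V-\varepsilon1_X)(o)\le u(o)+M-\varepsilon=V(o)-\varepsilon\qquad(o\in X).$$
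This contradicts Lem. 3.2. ∎

**Remark 5.4.** On $\mathcal G'$, plain Bellman iteration converges to $V$ from both sides. Now replace each terminal of reward $j$ by a lottery that reaches a target with probability $j/2$ and a losing sink otherwise. Reaching the target corresponds to the least fixed point, and avoiding the sink to the greatest. Both objectives therefore have value $V/2$. So, up to this factor, every concurrent reachability game has the same values as a polynomially larger *safety* game for the same player.

## 6 Exact Values Are in FIXP

**Theorem 6.1 (main theorem).** *Given a finite CSG with rational data and a reachability, mean-payoff or parity objective, one can construct in polynomial time a circuit*
$$F:[0,1]^S\times[0,1]^{\ell}\to[0,1]^S\times[0,1]^{\ell}$$
*such that the first component of every fixed point of $F$ is $V$. In particular, computing $V$ exactly is in FIXP.*

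Throughout this section, $\kappa_s=\lambda^{k_s}$ is as in Lem. 2.5.

### 6.1 A Circuit for Positive Discount

A small regularization makes both the estimates and the mixed actions unique.

**Lemma 6.2.** *One can construct in polynomial time a circuit $F_\lambda$ with parameter $\lambda$ that maps a unit cube to itself for every real $\lambda$. For $\lambda\in(0,1]$ it has a unique fixed point $(f,x,y)$. Here $f\in[0,1]^S$, the $x_s,y_s$ are mixed actions, and for all $s,a,b$,*
$$D_f^-(s,x_s,b)\le D_f^+(s,x_s,b)+\lambda\kappa_s,\qquad D_f^+(s,a,y_s)\le D_f^-(s,a,y_s)+\lambda\kappa_s.\tag{3}$$

*Proof.* Define matrices $J_s$ by
$$J_s(a,b)=f(s)+\tfrac12D_f(s,a,b)=\tfrac{1-\kappa_s}2f(s)+\tfrac12\phi_f(s,a,b)+\tfrac{\kappa_s}2R(s,a,b).$$
Put $\mu_s=\lambda\kappa_s/2$ and $E_s(x,y)=x^\top J_sy-\frac{\mu_s}2\|x\|_2^2+\frac{\mu_s}2\|y\|_2^2$.

Let $\Pi$ be the Euclidean projection onto the simplex. It is given by $\Pi(z)_i=\bigl(z_i-\max_j(\Sigma_j-1)/j\bigr)_+$, where $\Sigma_j$ is the sum of the $j$ largest entries of $z$. A sorting network turns this into a circuit. Let $F_\lambda$ perform the simultaneous updates
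$$f(s)\gets\mathrm{clip}\,E_s(x_s,y_s),\quad x_s\gets\Pi(x_s+J_sy_s-\mu_sx_s),\quad y_s\gets\Pi(y_s-J_s^\top x_s-\mu_sy_s).$$

Let $\lambda\in(0,1]$. The last two fixed-point equations say that $(x_s,y_s)$ is a saddle point of $E_s$ on the two simplices. This point is unique, because $E_s$ is strictly concave in $x$ and strictly convex in $y$. The saddle value $\bar E_s$ is $(1-\kappa_s/2)$-Lipschitz in $f$. So Banach's theorem gives a unique $f$.

The regularizer has absolute value at most $\mu_s/2$, and $\mathrm{val}\,J_s\in[0,1]$. Hence $|f(s)-\bar E_s|\le\mu_s/2$, and $J_s(x_s,b)\ge\bar E_s-\mu_s/2\ge f(s)-\mu_s$. This is the first inequality of (3). The second is symmetric. ∎

### 6.2 The Leading System

The fixed point of $F_\lambda$ is a semialgebraic function of $\lambda$. So one enumeration $s_1,\dots,s_n$ sorts $f$ in nondecreasing order for all small $\lambda$. Put $s_0=\mathbf 0$ and $s_{n+1}=\mathbf 1$, and define the *increments* $g_j=f(s_j)-f(s_{j-1})\ge0$.

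Let $z(\lambda)$ list all entries of $g$, $x$ and $y$. Each $z_i$ either vanishes for all small $\lambda$, in which case we delete it, or has a Puiseux expansion
$$z_i(\lambda)=(c_i+o(1))\lambda^{e_i},\qquad c_i>0,\quad e_i\in\mathbb Q_{\ge0}.$$

Every difference $f(s_j)-f(s_i)$ with $i<j$ is a sum of increments. Therefore (3), together with the equations $\sum_jg_j=\sum_ax_s(a)=\sum_by_s(b)=1$, is a list of inequalities
$$P(\lambda,z)\le Q(\lambda,z).$$
Here $P$ and $Q$ have *nonnegative* coefficients, polynomially many monomials, and degree at most two in $z$. We scale the coefficients to be integers.

**Definition 6.3 (leading system).** Substitute $z_i=\xi_i\lambda^{e_i}$ in each inequality. Let $\lambda^\nu$ be the lowest power occurring in $P+Q$, and let $P^0(\xi)$ and $Q^0(\xi)$ be its coefficients in $P$ and $Q$. The *leading system* consists of the inequalities $P^0(\xi)\le Q^0(\xi)$.

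This system need not determine $c$, since it forgets all higher-order terms. It does determine the value.

**Lemma 6.4.** *The vector $c$ solves the leading system. Every solution $\xi$ with positive entries satisfies*
$$V(s_j)=\sum\{\xi_i:\ z_i\text{ is one of }g_1,\dots,g_j,\text{ and }e_i=0\}.\tag{4}$$

*Proof.* For the first claim, divide $P(\lambda,z(\lambda))\le Q(\lambda,z(\lambda))$ by $\lambda^\nu$ and let $\lambda\to0$.

Let $\xi$ be a positive solution. Since $P^0(\xi)+Q^0(\xi)>0$ and $P^0(\xi)\le Q^0(\xi)$, we have $Q^0(\xi)>0$. Thus, along $\tilde z_i=\xi_i\lambda^{e_i}$, every inequality holds in the form $P\le(1+o(1))Q$.

In particular, the increments sum to $1+o(1)$, and so does each mixed action. Normalize these sums to $1$. This multiplies each monomial by $1+o(1)$, so the inequalities keep the same form.

Let $\tilde f(s_j)$ be the sum of the first $j$ normalized increments. Then $\tilde f$ satisfies the hypotheses of Lem. 3.3 with $\eta=o(1)$. Hence $\tilde f-v_\kappa\to0$, and $\tilde f\to V$. The limit of $\tilde f(s_j)$ is also the right-hand side of (4). ∎

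### 6.3 Rounding to an Exact Solution

The solutions of the leading system are the zeros of the semialgebraic $C^1$ function
$$H(\xi)=\sum\bigl(P^0(\xi)-Q^0(\xi)\bigr)_+^2 .$$
They may be singular and need not be isolated. We will find one by confining gradient descent to a small box.

Call $\xi$ *stationary* in the box $\{\xi:\|\xi-c'\|_\infty\le\rho\}$ if it lies in the box and, for each $i$:

- $\partial_iH(\xi)\le0$ if $\xi_i=c'_i+\rho$;
- $\partial_iH(\xi)\ge0$ if $\xi_i=c'_i-\rho$;
- $\partial_iH(\xi)=0$ otherwise.

Call $(\rho,\varepsilon)$ *safe* if, whenever $\|c'-c\|_\infty\le\varepsilon$, every stationary point of this box is a zero of $H$. Decreasing $\varepsilon$ preserves safety.

**Lemma 6.5 (key lemma: exact rounding).** *Let $H\ge0$ be any semialgebraic $C^1$ function with $H(c)=0$. For every sufficiently small $\rho>0$, there is $\varepsilon>0$ such that $(\rho,\varepsilon)$ is safe.*

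*Proof.* Suppose not. The radii for which no $\varepsilon$ works form a semialgebraic set accumulating at $0$, so they include an interval $(0,\rho_0)$. Semialgebraic choice gives maps $c'(\rho,\varepsilon)$ and $\xi(\rho,\varepsilon)$ on $(0,\rho_0)\times(0,1)$ such that $\|c'-c\|_\infty\le\varepsilon$, the point $\xi$ is stationary, and $H(\xi)>0$.

By cell decomposition, there is a cell $\{0<\rho<\rho_1,\ 0<\varepsilon<h(\rho)\}$, with $h$ continuous and positive, on which the following hold.

- Both maps are $C^1$.
- For each $i$, the same one of the three stationarity cases applies throughout.
- For each $i$, the signs of $\partial_\rho c'_i-\frac12$ and $\partial_\rho c'_i+\frac12$ are constant.

For small $\varepsilon$, the segment $[\rho_1/3,2\rho_1/3]\times\{\varepsilon\}$ lies in the cell, and $c'_i$ changes by at most $2\varepsilon$ along it. This excludes both $\partial_\rho c'_i>\frac12$ and $\partial_\rho c'_i<-\frac12$. So $|\partial_\rho c'_i|\le\frac12$ on the whole cell.

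It follows that $\partial_\rho\xi_i\ge\frac12$ in the first stationarity case, and $\partial_\rho\xi_i\le-\frac12$ in the second. By the chain rule and Thm. 2.7, when $\rho$ and $\varepsilon$ are small,
$$\partial_\rho H(\xi)\le-\tfrac12\|\nabla H(\xi)\|_1\le-\tfrac C2H(\xi)^\alpha .$$

Fix a small $\rho_2\in(0,\rho_1)$. For $\rho<\rho_2$, choose $\varepsilon\le\rho$ so that $[\rho,\rho_2]\times\{\varepsilon\}$ lies in the cell. Integrating along this segment gives
$$H(\xi(\rho,\varepsilon))^{1-\alpha}\ge\tfrac C2(1-\alpha)(\rho_2-\rho).$$
As $\rho\to0$, the right-hand side has a positive limit. The left-hand side tends to $0$, because $\|\xi-c\|_\infty\le2\rho$. This is a contradiction. ∎

### 6.4 Proof of Theorem 6.1

The variables of $F$ are two copies of the variables of $F_\lambda$, a vector $\zeta$ with one entry per coordinate of $z$, and the output $u\in[0,1]^S$. We first allow exact sign gates, and remove them in Step 4.

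The enumeration, the exponents and $H$ are computed *by the circuit*. They are not needed to construct it. Each formula below has length bounded by a fixed polynomial, whatever these data turn out to be. So the polynomials $q,q_0,\dots,q_4$ can be fixed in advance, in this order.

**Step 1: finding the leading system.** The graph of each $z_i$ is short and has empty interior. By Thm. 2.6, a nonzero polynomial of degree below $2^q$ vanishes at $(\lambda,z_i(\lambda))$ for all small $\lambda$. If $z_i$ is not deleted, two monomials of this polynomial must have the same order in $\lambda$. Thus $e_i$ is a fraction with numerator and denominator below $2^q$.

Consider the tests
$$f(s)\le f(s'),\qquad z_i=0,\qquad z_i^{\,k}\ge\lambda^{j},$$
where $j\ge0$ and $k\ge1$ are integers of $O(q)$ bits. By repeated squaring, each test defines a short set of parameters $\lambda$. Apply (★) to this set or its complement. For a suitable $q_0$, the outcome at $\lambda=\theta_{q_0}$ is then the outcome for all small $\lambda$.

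Update the first copy by $F_{\theta_{q_0}}$, and perform the tests on its variables. The first two kinds of test give the enumeration and the deleted coordinates. The third succeeds if $e_i<j/k$ and fails if $e_i>j/k$. Binary search therefore locates $e_i$ within $2^{-2q-2}$, and continued fractions recover it exactly. A polynomial-time Boolean computation now produces the coefficients of the leading system and of (4).

To keep the dimension fixed, we retain the deleted coordinates as dummies. Neither $H$ nor (4) depends on them, and we set $c_i=c'_i=1$ for them.

**Step 2: approximating $c$.** Let $\beta$ be the product of the denominators of the $e_i$. It has polynomially many bits. Put
$$c'_i(\tau)=z_i(\tau^\beta)\,\tau^{-\beta e_i}.$$
Then $c=\lim_{\tau\to0}c'(\tau)$, so $\{c\}$ is short. The graph of $H$ and the set of safe pairs are short as well. Using Lem. 6.5 and applying (★) three times, choose in turn:

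1. $\rho=\theta_{q_1}$ such that $2\rho<\min_ic_i$ and some pair $(\rho,\varepsilon)$ is safe;
2. $\varepsilon=\theta_{q_2}\le\rho$ such that $(\rho,\varepsilon)$ is safe;
3. $\tau=\theta_{q_3}$ such that $\|c'(\tau)-c\|_\infty\le\varepsilon$.

Update the second copy by $F_{\tau^\beta}$, and compute $c'=c'(\tau)$ from its variables. No division is needed, since $\tau^{-1}$ is obtained by squaring $2$ repeatedly.

**Step 3: solving exactly.** Put $\xi_i=c'_i+\rho(2\zeta_i-1)$. Update
$$\zeta\gets\mathrm{clip}\bigl(\zeta-\nabla H(\xi)\bigr),$$
and update $u$ to the clipped right-hand side of (4). The gradient $\nabla H=2\sum(P^0-Q^0)_+\nabla(P^0-Q^0)$ has a polynomial-size circuit.

At a fixed point, $\xi$ is stationary in the box around $c'$. Safety gives $H(\xi)=0$, and we have $\xi_i\ge c_i-2\rho>0$. Lem. 6.4 therefore gives $u=V$.

**Step 4: obtaining a continuous circuit.** Store all discrete data on wires with values $0$ and $1$. Boolean gates are simulated by $\max$ and $1-(\cdot)$. A real wire is selected by multiplying the candidates by indicator bits and summing. A power of $z$ whose exponent has bits $b_j$ is computed as $\prod_j(1-b_j+b_jz^{2^j})$. Thus Steps 1–3 form a polynomial-time constructible circuit, apart from the sign gates in Step 1.

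Evaluate Step 1 with exact sign gates at the unique fixed point of $F_{\theta_{q_0}}$. Each wire has one definite value, which is defined by an existential formula of polynomial length. By Thm. 2.6, every nonzero wire exceeds some $\theta_{q_4}$ in absolute value. Replace each sign gate by
$$z\mapsto\max\bigl(-1,\min(1,\theta_{q_4}^{-1}z)\bigr).$$
Let $F$ be the resulting circuit. All its outputs are clipped or projected, so it maps the cube continuously to itself.

At any fixed point of $F$, the first copy holds the unique fixed point of $F_{\theta_{q_0}}$. By induction along the wires, every replaced gate then returns the exact sign. So the discrete data are correct, the second copy holds the unique fixed point of $F_{\tau^\beta}$, and Step 3 gives $u=V$. ∎

Three-player Nash equilibrium is FIXP-complete under separable linear reductions [11]. This gives the following.

**Corollary 6.6.** *From a CSG as in Thm. 6.1, one can construct in polynomial time a three-player normal-form game and, for each state $s$, an action $i_s$ and rationals $\alpha_s,\beta_s$. Every Nash equilibrium $\pi$ of that game satisfies $V(s)=\alpha_s\pi(i_s)+\beta_s$ for all $s$.*

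## 7 Related Work

*Widest paths and BVI.* §4 follows the plan of [22, 23], and Lem. 3.1 is the inheritance step of [23] for mixed actions. Later work gives BVI for turn-based parity games [27] and applies maximality inheritance to robust MDPs [28]. The first stopping criterion for concurrent reachability is due to [15]. Thm. 5.3 replaces repeated end-component analysis by one transformation of the game.

*Ordering actions.* Treating the opponent's actions in stages goes back to the limit-sure analysis of de Alfaro, Henzinger and Kupferman [7]. A recent ordering procedure for recursive games [29] tests a proposed value vector in polynomial time. That work also computes exact values of recursive games in time polynomial in the input and output sizes. Our constructions have size polynomial in the input alone, but describe the value implicitly.

*Leading terms.* Puiseux expansions of discounted values are due to Bewley and Kohlberg [6]. That monomial strategies suffice was shown in [14, 20]. Descriptions by consecutive value differences, with a convex change of scale, underlie the recent approximation results [2, 3]. Lem. 6.4 combines these ideas in an exact system for both players.

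*Exact complexity.* The general exact algorithms of [16, 21] have worst-case bounds at least exponential in the number of states, and exact comparison with a threshold is PosSLP-hard [2]. FIXP membership is known for Shapley's games [11] and for stationary equilibria of discounted multiplayer games [13]. Tiny constants produced by repeated squaring were used in [9] to *approximate* limit objects by fixed points. Lem. 6.5 is what lets us reach the limit exactly. Its choice of two nested scales is analogous to Milnor's construction at a singular point [17].

## 8 Conclusions and Future Work

The incorrect solutions of the undiscounted Bellman equation can be eliminated at polynomial cost in concurrent games. For reachability this can be done within the class of games itself. For mean payoff and parity it can be done by an algebraic circuit, which places the exact values in FIXP.

These results do not give a polynomial-time algorithm for exact comparison, and we claim no polynomial bound on the number of iterations in §4 or §5. We leave open whether mean-payoff and parity games admit a *monotone* polynomial-size description with a unique fixed point, as reachability games do.

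## Appendix: Omitted Proof

*Proof of Lem. 2.5.* For mean payoff, take $k_s=1$. Reachability becomes mean payoff when the targets are made absorbing with reward $1$ and all other rewards are $0$.

For parity, let $\kappa_s=\lambda_{p(s)}$. For each state $s$, the set $\{(\lambda_0,\dots,\lambda_{d-1},t):v_\kappa(s)>t\}$ is short. By Thm. 2.6, it is described by polynomials of degree below $K=2^q$.

Fix a real $t$, and take one of these polynomials that remains nonzero after substituting $t$. Let $\lambda_0$ be small, let $\lambda_1$ be small depending on $\lambda_0$, and so on. The sign of the polynomial is then that of the term $\prod_i\lambda_i^{j_i}$ with lexicographically least $(j_{d-1},\dots,j_0)$. Since every $j_i<K$, the same term dominates along $\lambda_i=\lambda^{K^i}$ as $\lambda\to0$.

Thus $v_\kappa(s)>t$ has the same eventual truth value in both limiting processes. By the iterated limit theorem of §2.2, it is eventually true for $t<V(s)$ and eventually false for $t>V(s)$. So $k_s=K^{p(s)}$ works, and these integers have polynomially many bits. ∎

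## References

Reference 1 is the textbook source of the inheritance argument, as identified in [23].

1. C. Baier, J.-P. Katoen. *Principles of Model Checking*, Thm. 10.19. MIT Press, 2008.
2. A. Asadi, K. Chatterjee. The computational complexity of concurrent stochastic games: exact value and approximation. arXiv:2611.30447, 2026.
3. A. Asadi, K. Chatterjee, R. Ibsen-Jensen, P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.
4. A. Asadi, K. Chatterjee, R. Saona, J. Svoboda. Concurrent stochastic games with stateful-discounted and parity objectives: complexity and algorithms. FSTTCS 2024.
5. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
6. T. Bewley, E. Kohlberg. The asymptotic theory of stochastic games. *Math. Oper. Res.* 1, 1976.
7. L. de Alfaro, T. A. Henzinger, O. Kupferman. Concurrent reachability games. *Theor. Comput. Sci.* 386, 2007.
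8. L. de Alfaro, T. A. Henzinger, R. Majumdar. Discounting the future in systems theory. ICALP 2003.
9. K. Etessami, K. A. Hansen, P. B. Miltersen, T. B. Sørensen. The complexity of approximating a trembling hand perfect equilibrium of a multi-player game in strategic form. SAGT 2014.
10. K. Etessami, M. Yannakakis. Recursive concurrent stochastic games. *Log. Methods Comput. Sci.* 4, 2008.
11. K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39, 2010.
12. H. Everett. Recursive games. *Contributions to the Theory of Games III*, 1957.
13. A. Filos-Ratsikas, K. A. Hansen, K. Høgh, A. Hollender. FIXP-membership via convex optimization: games, cakes, and markets. FOCS 2021.
14. S. K. S. Frederiksen, P. B. Miltersen. Monomial strategies for concurrent reachability games and other stochastic games. RP 2013.
15. M. Grobelna, J. Křetínský, M. Weininger. Stopping criteria for value iteration on concurrent stochastic reachability and safety games. LICS 2025; arXiv:2505.21087.
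16. K. A. Hansen, M. Koucký, N. Lauritzen, P. B. Miltersen, E. P. Tsigaridas. Exact algorithms for solving stochastic games. STOC 2011; arXiv:1202.3898.
17. J. Milnor. *Singular Points of Complex Hypersurfaces*. Princeton University Press, 1968.
18. K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.
19. J.-F. Mertens, A. Neyman. Stochastic games. *Int. J. Game Theory* 10, 1981.
20. M. Oliu-Barton. The asymptotic value in finite stochastic games. *Math. Oper. Res.* 39, 2014.
21. M. Oliu-Barton. New algorithms for solving zero-sum stochastic games. *Math. Oper. Res.* 46, 2021.
22. K. Phalakarn, T. Takisaka, T. Haas, I. Hasuo. Widest paths and global propagation in bounded value iteration for stochastic games. CAV 2020.
23. K. Phalakarn, Y. C. Tsai, I. Hasuo. Widest path games and maximality inheritance in bounded value iteration for stochastic games. arXiv, August 2025.
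24. L. S. Shapley. Stochastic games. *Proc. Natl. Acad. Sci.* 39, 1953.
25. E. Solan. Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.* 16, 2003.
26. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
27. K. Phalakarn, I. Hasuo. Value iteration for stochastic parity games. arXiv:2607.18355, 2026.
28. Solving undiscounted robust MDPs with general uncertainty sets. arXiv:2612.07599, 2026.
29. Strategy recovery for recursive games in polynomial time. arXiv:2612.39167, 2026.
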